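# The Price of a Visit: The Exact Trade-off Between Pulls and Visits for Bernoulli Bandit Learners Robust Under Optional Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A purely stochastic bandit learner can attain the Lai–Robbins constant with $o(\log T)$ switches. We show that an adversarially robust learner cannot, and we compute what it must pay. Call a maximal run of pulls of one arm a visit. We consider anytime learners whose pseudo-regret on oblivious losses is sublinear, even at stopping times, and Bernoulli instances with interior means and a unique best arm. If the best mean loss is $\mu$, an arm of mean $x$ can be limited to $\mathsf N\log T$ pulls in $\mathsf V\log T$ visits, asymptotically and in expectation, exactly when
$$\mathsf N\,\mathrm{kl}(x,m)+\mathsf V\log(m/\mu)\ge1\qquad\text{for every }m\in[\mu,x).$$
Learners that do not know the means attain the boundary with $O(\sqrt{KT})$ oblivious regret. For two arms this gives the exact regret constant with switching cost $s$. At $\mu=1/2$ it is asymptotic to $(1+\sqrt{1+8s})^2/(8\Delta)$ as the gap $\Delta$ vanishes. Requiring robustness only at fixed times can lower this limit by a factor of at most $4/3$. Requiring it against adaptive adversaries raises the constant to order at least $s/\Delta^2$. The horizon limit is always taken first.

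## 1 Introduction

Leading constants show what a bandit learner pays for robustness. Anonymous (2026) computes them for reduced variance Tsallis-INF. Near mean $1/2$, the best fixed scale has small gap coefficient $(3+2\sqrt2)/8$. An adaptive scale reaches the Lai–Robbins value $1/2$ on two arms, without an adversarial guarantee. That paper asks how much of such an excess is due to robustness and how much to ignorance of the gap.

These learners explore through isolated pulls, so each observation of a bad arm needs its own visit. A purely stochastic learner can group the same observations into $o(\log T)$ visits (Agrawal et al., 1988). We ask how far a robust learner can group them, and how many extra pulls this costs.

For learners that are robust on oblivious losses under optional stopping, the answer is an explicit curve. Let the best Bernoulli arm have mean loss $\mu$, and let another have mean $x=\mu+\Delta$. For $m\in[\mu,x)$ put
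$$\alpha=\frac{x-m}{1-m},\qquad g=\log\frac m\mu+\frac{\mathrm{kl}(x,m)}{\alpha}.\tag{1}$$
The optimal learners make $(\log T)/g$ visits of mean length $1/\alpha$. At $m=\mu$ the number of pulls equals the Lai–Robbins bound, and a visit lasts $(1-\mu)/\Delta$ rounds on average. Longer visits require more pulls.

The curve also determines the best of both worlds constant with switching costs in this class. Take two arms, unit switching cost and $\mu=1/2$. The optimal coefficient of $\log T$ is then asymptotic to $2/\Delta$ for small gaps. It is attained together with $O(T^{2/3})$ oblivious regret, switches included. The best earlier stochastic bound we know with that adversarial exponent has order $\Delta^{-2}\log T$ (Amir et al., 2022).

The difficulty is that only the first pull of a visit occurs at an unpredictable time. On an arbitrary loss sequence, the later pulls need not represent the rounds that were skipped. We end each visit by a likelihood ratio test with a particular random threshold. Summed over all starting times, the expected payoff of this test is bounded by a multiple of the total loss, on every sequence. A learner can therefore use every observation at its full likelihood value and remain robust.

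## 2 Related Work and Scope

Zimmert & Seldin (2021) prove that Tsallis-INF has minimax adversarial regret and logarithmic stochastic regret. Its exact stochastic constants are found by Anonymous (2026) and, for two arms with plain importance weighting, by Riou & Honda (2026). These are constants of particular algorithms. Our lower bounds cover all learners in each robustness class.

Agrawal et al. (1988) show that switching costs leave the constant of Lai & Robbins (1985) unchanged. On oblivious losses they raise the minimax exponent to $2/3$ (Arora et al., 2012; Dekel et al., 2014). Rouyer et al. (2021) combine that exponent with stochastic regret of order $T^{1/3}/\Delta$. Amir et al. (2022) obtain $\min\{\Delta^{-2}\log T,T^{2/3}\}$ and a lower bound $\widetilde\Omega(\min\{\Delta^{-2},T^{2/3}\})$. Those two papers give finite time results for the larger class of stochastically constrained losses, so their lower bound does not conflict with our asymptotic result.

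The closest construction is that of Jin & Zhou (2026). They let accumulated evidence set the waiting time between single exploratory pulls, and attain the Gaussian Lai–Robbins constant under sublogarithmic corruption. Our learner also spaces exploration by a betting wealth, in the sense of Kelly (1956). Testing with a fallback goes back to Bubeck & Slivkins (2012). Candidate arms and regret guarantees at stopping times appear in Dann et al. (2023). Our test is a one sided version of Wald's (1947), and its analysis uses last passage counting familiar from ballot theorems (Takács, 1967).

The lower bounds use the change of measure method of Garivier et al. (2019). Adaptive adversaries that withdraw an advantage when it is explored appear in Auer & Chiang (2016) and Qian & Wei (2026).

| Question | Earlier results | Result here (Bernoulli, $T\to\infty$) |
|---|---|---|
| Visits of an efficient learner | $o(\log T)$ without robustness | Exact constant under stopping robustness |
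| Best of both worlds with switching costs | $O(\Delta^{-2}\log T)$ | Coefficient of order $\Delta^{-1}$, exact for two arms under stopping robustness |
| Oblivious versus adaptive losses | Separated for other objectives | Separated by order $1/\Delta$ in visits |

## 3 Setup and Assumptions

There are $K\ge2$ arms with losses $\ell_{t,i}\in[0,1]$. The learner does not know the horizon. It pulls $I_t$ and observes $\ell_{t,I_t}$. With $I_0$ equal to no arm, define the pulls, visits and switches
$$N_i(T)=\sum_{t\le T}\mathbf 1\{I_t=i\},\qquad V_i(T)=\sum_{t\le T}\mathbf 1\{I_t=i\ne I_{t-1}\},\qquad S_T=\sum_{t=2}^T\mathbf 1\{I_t\ne I_{t-1}\}.$$

An *instance* has independent Bernoulli losses with $0<\mu_1<\mu_i<1$ for all $i\ge2$. Its regret is $R_T=\sum_i(\mu_i-\mu_1)\mathbb EN_i(T)$. When one arm $i\ge2$ is under discussion, we write
$$\mu=\mu_1,\qquad x=\mu_i,\qquad\Delta=x-\mu,\qquad\kappa=\mathrm{kl}(x,\mu),$$
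where $\mathrm{kl}$ is the Bernoulli relative entropy.

Put $\mathrm{Reg}_\tau(i)=\sum_{t\le\tau}(\ell_{t,I_t}-\ell_{t,i})$. We distinguish three guarantees, each uniform over the comparator $i$.

- A learner is **fixed time robust** if $\mathbb E\,\mathrm{Reg}_T(i)\le o(T)$ uniformly over deterministic loss arrays.
- It is **stopping robust** if $\mathbb E\,\mathrm{Reg}_\tau(i)\le o(T)$ uniformly over deterministic arrays and stopping times $\tau\le T$ of the action sequence.
- It is **adaptively robust** if $\mathbb E\,\mathrm{Reg}_T(i)\le o(T)$ uniformly over adversaries that choose $\ell_t$, possibly at random, after seeing rounds $1,\dots,t-1$.

Each guarantee implies the one before it. For the third, the adversary sets all losses to zero after $\tau$.

We import one bandit result. Tsallis-INF with importance weighting and learning rate $2/\sqrt t$ satisfies
$$\mathbb E\,\mathrm{Reg}_T(i)\le4\sqrt{KT}+1\tag{2}$$
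against adaptive adversaries (Zimmert & Seldin, 2021, Theorem 1). Hence it satisfies the same bound at stopping times $\tau\le T$.

## 4 Lower Bounds on Pulls and Visits

**Theorem 1 (Three lower bounds).** *Fix an instance and an arm $i\ge2$.*

*(a) A fixed time robust learner satisfies, for every $q\in(0,1]$,*
$$\liminf_{T\to\infty}\frac{\kappa\,\mathbb EN_i(T)+\log(1/q)\,\mathbb EV_i(T)}{\log T}\ge1+\frac{(1-q)\mu}{\Delta}.$$

*(b) A stopping robust learner satisfies, for every $m\in[\mu,x)$,*
$$\liminf_{T\to\infty}\frac{\mathrm{kl}(x,m)\,\mathbb EN_i(T)+\log(m/\mu)\,\mathbb EV_i(T)}{\log T}\ge1.$$

*(c) An adaptively robust learner satisfies $\liminf_{T\to\infty}\mathbb EV_i(T)/\log T\ge1/\kappa$.*

**Corollary 1 (Visits of an efficient learner).** *If $\mathbb EN_i(T)\sim(\log T)/\kappa$, then $\liminf\mathbb EV_i(T)/\log T$ is at least*
$$\frac\mu\Delta,\qquad\frac{\Delta}{(1-\mu)\kappa},\qquad\frac1\kappa$$
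*under fixed time, stopping and adaptive robustness, respectively.*

At $\mu=1/2$ and small gaps, these values are asymptotic to $1/(2\Delta)$, $1/\Delta$ and $1/(2\Delta^2)$. In particular, an efficient and adaptively robust learner must make almost all its pulls of a bad arm in isolation.

The alternative behind (b) cuts time into long blocks. Arm $i$ has mean $m$ on a random fraction just below $\mu/m$ of the blocks, and zero loss on the others. It is then the best arm overall, although it looks no better than arm 1 inside a nonzero block. Each pull supplies at most $\mathrm{kl}(x,m)$ information against this alternative. Each newly touched block supplies at most about $\log(m/\mu)$ more.

## 5 A Learner on the Boundary

**The test.** A test has parameters $0<m<y<1$ and a length limit $n\ge1$. Put
$$\alpha=\frac{y-m}{1-m},\qquad f(\ell)=1-\alpha+\frac{\alpha\ell}m.$$
On binary losses, $f$ is the likelihood ratio of mean $y$ to mean $m$. Draw $U$ uniformly from $[1,1/(1-\alpha)]$ and pull the tested arm in consecutive rounds. Let $L_r$ be the product of $f$ over its first $r$ losses, with $L_0=1$, and set
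$$\sigma=\min\{r\ge1:UL_r\ge1\},\qquad Z=L_\sigma\mathbf 1\{\sigma\le n\}.\tag{3}$$
The test makes $\min\{\sigma,n\}$ pulls and returns $Z$.

**The inputs.** The learner takes a continuous *selection rule* $\omega$ on $\{0<b<y<1\}$ with $b\le\omega(b,y)<y$. It also takes one of two fallbacks. The *plain* fallback is Tsallis-INF. The *batched* fallback for horizon $H$ runs Tsallis-INF on average losses over batches of $\lceil(H/K)^{1/3}\rceil$ rounds, following Arora et al. (2012).

**The learner.** Each arm has a wealth $W_i$ and a test index $n_i$, both initially $1$. Epoch $k=0,1,\dots$ consists of $2^k$ *steps*, where a step is one round or one whole test. Put $u=u_k=\lceil2^{k/6}\rceil$.

If $u<2K$, a fresh fallback with horizon $2^k$ plays the whole epoch. Otherwise the *leader* $j$ of the epoch is an arm with the most pulls so far. Let $b$ be its empirical mean at the start of the epoch, clipped to $[1/u,1-2/u]$. Raise $W_i$ to at least $u$ for every $i\ne j$, and repeat the following *decision step*.

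1. For $i\ne j$, let $\bar y_i$ average the first loss of each of its $n_i-1$ earlier tests, with value $1/2$ if there are none. Set
$$y_i=\mathrm{clip}(\bar y_i,\,b+1/u,\,1-1/u),\qquad m_i=\omega(b,y_i),\qquad w_i=\frac{n_iW_i}{n_i+1},\qquad p_i=\frac b{w_i}.$$
2. With probability $p_i$, test arm $i$ with parameters $(m_i,y_i,n_i)$. Then increase $n_i$ by one and set
$$W_i\leftarrow\max\{u,\;W_i-w_i+w_i(m_i/b)Z\}.$$
3. With the remaining probability, pull $j$ once and set $W_i\leftarrow\max\{u,\,W_i+b-\ell_{t,j}\}$ for all $i\ne j$.

Since $p_i\le2/u\le1/K$, these probabilities are valid. After the $u$th test of the epoch, a fresh fallback with horizon $2^k$ plays the remaining steps.

**Theorem 2 (Attainment).** *There is a universal constant $C$ such that the following holds for every selection rule.*

*(a) For every deterministic array, arm $i$ and stopping time $\tau\le T$, the learner with the plain fallback has $\mathbb E\,\mathrm{Reg}_\tau(i)\le C\sqrt{KT}$. With the batched fallback, for every $s\ge0$,*
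$$\mathbb E[\mathrm{Reg}_\tau(i)+sS_\tau]\le C(1+s)K^{1/3}T^{2/3}.$$

*(b) Fix an instance and an arm $i\ge2$, and evaluate (1) at $m=\omega(\mu,x)$. With either fallback,*
$$\limsup_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\le\frac1{\alpha g},\qquad\limsup_{T\to\infty}\frac{\mathbb EV_i(T)}{\log T}\le\frac1g.$$

**Corollary 2 (Exact region).** *Fix an instance, an arm $i\ge2$ and finite $\mathsf N,\mathsf V\ge0$. Some stopping robust learner has $\limsup\mathbb EN_i(T)/\log T\le\mathsf N$ and $\limsup\mathbb EV_i(T)/\log T\le\mathsf V$ if and only if*
$$\mathsf N\,\mathrm{kl}(x,m)+\mathsf V\log(m/\mu)\ge1\qquad\text{for all }m\in[\mu,x).\tag{4}$$

A switching cost selects one point of the boundary. For $s\ge0$, let $m_s\in[\mu,x)$ be the unique solution of
$$\Delta\log(m/\mu)=2s\,\mathrm{kl}(x,m).\tag{5}$$

**Theorem 3 (Switching costs for two arms).** *Let $K=2$ and $s\ge0$. On every instance, $\liminf(R_T+s\mathbb ES_T)/\log T$ is at least*
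$$\Gamma_{\rm fix}=\frac{\Delta+\mu(1-e^{-2s\kappa/\Delta})}{\kappa},\qquad\Gamma_{\rm stop}=\frac{\Delta}{\mathrm{kl}(x,m_s)},\qquad\Gamma_{\rm ad}=\frac{\Delta+2s}{\kappa}$$
*under fixed time, stopping and adaptive robustness, respectively. One selection rule, depending only on $s$, gives the limit $\Gamma_{\rm stop}$ on every instance, with either fallback. For fixed $\mu$ and $\zeta=\sqrt{1+4s/(1-\mu)}$,*
$$\lim_{\Delta\downarrow0}\Delta\Gamma_{\rm stop}=\frac{\mu(1-\mu)}2(1+\zeta)^2,\qquad\lim_{\Delta\downarrow0}\Delta\Gamma_{\rm fix}=\frac{\mu(1-\mu)}2(3+\zeta^2).\tag{6}$$
*The first limit is at most $4/3$ times the second.*

For general $K$ we have $\sum_{i\ge2}V_i(T)-1\le S_T\le2\sum_{i\ge2}V_i(T)$. The same rule therefore achieves at most the sum of the values $\Gamma_{\rm stop}$ over suboptimal arms, and no stopping robust learner achieves less than half that sum.

## 6 What the Price Is Made Of

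The quantity $g$ is the expected growth of log wealth in one visit. Its term $\log(m/\mu)$ is earned by arriving at an unpredictable time. Its term $\mathrm{kl}(x,m)/\alpha$ is earned by staying for $1/\alpha$ pulls. Raising $m$ increases the reward for arriving, but makes each pull less informative.

Theorem 1 assumes no consistency on other instances, so it applies even to a learner that is told the means. Theorem 2 uses no such knowledge. Thus ignorance of the gap costs a stopping robust learner nothing at order $\log T$. The logarithmic number of visits is due to robustness, since it disappears when robustness is dropped.

Optional stopping enters at one place. A learner that detects the block alternative with $m>\mu$ can beat both arms by exploiting the blocks. This negative regret can offset its losses on the runs where detection fails. Stopping the game after many pulls removes the offset. Part (a) instead takes $m=\mu$, where no offset exists.

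**Question 1.** Can a fixed time robust learner attain a pair outside the region (4)?

## 7 Limitations

The stochastic results concern fixed Bernoulli instances with interior means and a unique best arm. Their remainders depend on the instance and can be very large, and we give no joint rate in $T$ and $\Delta$.

Exactness is proved for stopping robust learners. Under fixed time robustness, the switching constant is determined only within a factor $4/3$ in the small gap limit. For $K>2$ the region for each arm is exact, but the switching constant is determined within a factor two. Our learner is not Tsallis-INF with a modified scale, so we make no claim about Conjecture 1 of Anonymous (2026).

## 8 Conclusion

Robustness requires a learner to keep returning to an arm that it believes is bad. On oblivious losses, a visit can last for order $1/\Delta$ rounds with no loss of statistical efficiency, and (4) gives the exact trade-off under optional stopping. Against adaptive losses, grouping pulls saves no visits at leading order relative to the Lai–Robbins count.

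## Reproducibility Statement and AI Use Disclosure

All proofs appear below and use no numerical computation. This paper was written by an AI system, and the proofs have not been machine checked.

## Guide to the Results and Proofs

| Result | Location | Ingredients |
|---|---|---|
| Theorem 1, Corollary 1 | Appendix A | Block alternatives, growth across windows |
| Properties of the test | Appendix B | Last passage counting, time reversal |
| Theorem 2(a) | Appendix C | Wealth as a bound on negative regret |
| Theorem 2(b) | Appendix D | Drift of log wealth, rare fallbacks |
| Corollary 2, Theorem 3 | Appendix E | Optimization along the boundary |

## A Proof of the Lower Bounds

Let $P$ be the law under the instance. Each robustness guarantee extends to random arrays by averaging. In particular, each implies $\mathbb EN_i(T)=o(T)$.

### A.1 From windows to the whole horizon

**Lemma 1.** *Let $F:\mathbb N\to[0,\infty)$ be nondecreasing and let $\rho>0$. Suppose that, for every integer $M\ge2$ and all large $k$, there are a law $P'$ and events $A_j$, $k<j\le Mk$, with*
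$$\mathrm{kl}(P(A_j),P'(A_j))\le F(j)-F(k),\qquad\sum_jP(A_j^c)=o(k),\qquad\sum_jP'(A_j)\le\frac{k+o(k)}\rho.$$
*Then $\liminf F(k)/\log k\ge1+\rho$.*

*Proof.* Fix $1<a<1+\rho$ and choose $M$ with $\int_1^Mz^{-a}\,dz>1/\rho$. We claim that every large $k$ has some $j\in(k,Mk]$ with $F(j)-F(k)\ge a\log(j/k)$.

Suppose this fails along a sequence of $k$. For all but $o(k)$ indices $j$, we have $P(A_j)\ge1-o(1)$ uniformly. Write $\mathsf H$ for binary entropy. The inequality $\mathrm{kl}(p,p')\ge p\log(1/p')-\mathsf H(p)$ gives $P'(A_j)\ge(1-o(1))(k/j)^a$ for these indices. Their sum is at least $(k-o(k))\int_1^Mz^{-a}\,dz$, a contradiction.

Iterating the claim gives an increasing sequence of integers, with successive ratios at most $M$, along which $F(k)-a\log k$ does not decrease. Monotonicity of $F$ then gives $F(k)\ge a\log k-O(1)$ for all $k$. Let $a\uparrow1+\rho$. ∎

### A.2 Parts (a) and (b)

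Fix $m\in[\mu,x)$ and $q\in(0,1)$ with $\delta=\mu-qm>0$. For part (a), take $m=\mu$.

Fix a block length $h$ and an offset $e\in\{1,\dots,h\}$. Block $j$ is $(t_{j-1},t_j]$, where $t_0=0$ and $t_j=e+(j-1)h$ for $j\ge1$. A block is *touched* if arm $i$ is pulled in it. Let $J(j)$ count touched blocks among the first $j$, and put
$$F(j)=\mathrm{kl}(x,m)\,\mathbb EN_i(t_j)+\log(1/q)\,\mathbb EJ(j).$$

**The alternative.** Under $P'$, only the losses of arm $i$ after block $k$ change. Independently for each later block, they are independent Bernoulli$(m)$ with probability $q$, and all zero otherwise.

Let $P^m$ be the law under which every later block is Bernoulli$(m)$. The likelihood of the observed losses factors over blocks, and untouched blocks contribute a factor one for arm $i$. Hence $P'\ge q^{J(j)-J(k)}P^m$ on every history through $t_j$. By the chain rule, the relative entropy of $P$ to $P'$ on these histories is at most $F(j)-F(k)$. Data processing gives the first condition of Lemma 1 for any event determined by time $t_j$.

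**The events.** Put $\nu=\mathbb EN_i(t_{Mk})=o(k)$ and $r=\lceil\sqrt{k(\nu+1)}\rceil$. Then $r=o(k)$ and $\nu/r\to0$. Define
$$G_j=\{J(j-1)-J(k)<r\},\qquad A_j=G_j\cap\{\text{block }j\text{ is untouched}\}.$$
Markov's inequality gives $\sum_jP(A_j^c)\le Mk\nu/r+\nu=o(k)$.

**Regret under the alternative.** The first $k$ blocks contribute at least $-\Delta hk$ to the expected regret against arm $i$. For a round $t$ in block $j>k$, let $C_t$ be the event that $G_j$ holds and arm $i$ is not pulled in block $j$ up to and including round $t$. This event, and the choice of $I_t$ on it, are independent of $\ell_t$. Since $\mathbb E'\ell_{t,i}=qm$,
$$\mathbb E'[(\ell_{t,I_t}-\ell_{t,i})\mathbf 1_{C_t}]\ge\delta P'(C_t)\ge\delta P'(A_j).$$

For (a), take $\tau=t_{Mk}$. Given the block types, arm $i$ has mean at most $\mu$ in every round after $t_k$. The contribution of $C_t^c$ is therefore nonnegative.

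For (b), let $\tau$ be the end of the $r$th touched block after block $k$, or $t_{Mk}$ if that comes first. A round $t\in(t_k,\tau]$ at which $C_t$ fails lies in a touched block. There are at most $hr$ such rounds.

In both cases robustness gives
$$-\Delta hk+\delta h\sum_jP'(A_j)-hr\le\mathbb E'\mathrm{Reg}_\tau(i)\le o(k).$$
Lemma 1 applies with $\rho=\delta/\Delta$.

**From blocks to visits.** The first pull of arm $i$ in a block either starts a visit or continues one across a block boundary. Each pair of consecutive rounds is separated by a boundary for exactly one offset. Averaged over the $h$ offsets, the number of blocks touched by time $T$ is thus at most $V_i(T)+N_i(T)/h$.

Average the conclusion of Lemma 1 over offsets and let $h\to\infty$. The term $N_i/h$ is absorbed because $\mathrm{kl}(x,m)>0$. This yields
$$\liminf_{T\to\infty}\frac{\mathrm{kl}(x,m)\mathbb EN_i(T)+\log(1/q)\mathbb EV_i(T)}{\log T}\ge1+\frac{\mu-qm}\Delta.$$
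This is (a) for $q<1$. Letting $q\uparrow\mu/m$ gives (b), and also (a) at $q=1$. The limit is justified because $V_i\le N_i$, so the numerator changes by a factor that tends to one uniformly in $T$.

### A.3 Part (c) and Corollary 1

Fix $0<\delta<\mu$ and put $F(j)=\mathrm{kl}(x,\mu-\delta)\mathbb EV_i(j)$. Under $P'$, at each round $t>k$, arm $i$ has mean $x$ if $I_{t-1}=i$ and mean $\mu-\delta$ otherwise. Only first pulls of visits have a changed law, so the relative entropy through round $j$ is $F(j)-F(k)$.

Use blocks of one round, with $r$, $G_j$ and $\tau$ as in (b), and set $A_j=G_j\cap\{I_{j-1}\ne i,\,I_j\ne i\}$. Again $\sum_jP(A_j^c)=o(k)$. At most $r$ rounds of $(k,\tau]$ follow a pull of arm $i$. Hence
$$\mathbb E'\mathrm{Reg}_\tau(i)\ge-\Delta k+\delta\sum_jP'(A_j)-r.$$
An adaptive adversary can follow $P'$ until $\tau$ and give zero losses afterward, so the left side is at most $o(k)$. Apply Lemma 1 and let $\delta\downarrow0$. This completes Theorem 1.

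For Corollary 1, part (a) bounds the visit coefficient below by $(1-q)\mu/(\Delta\log(1/q))$, and we let $q\uparrow1$. Part (b) bounds it below by $(1-\mathrm{kl}(x,m)/\kappa)/\log(m/\mu)$. Let $m\downarrow\mu$ and use $\partial_m\mathrm{kl}(x,m)=-(x-m)/(m(1-m))$. The third bound is (c). ∎

## B The Randomized Test

**Lemma 2 (Payoff on an arbitrary sequence).** *Fix test parameters $(m,y,n)$ and any sequence $\ell_1,\ell_2,\ldots\in[0,1]$. Let $\varphi_a$ be the expectation of $Z$, over $U$, for a test whose first loss is $\ell_a$. For all $a_0\le a_1$,*
$$m\sum_{a=a_0}^{a_1}\varphi_a\le\sum_{t=a_0}^{a_1+n-1}\ell_t.$$

*Proof.* Put $Q_0=1$ and $Q_t=\prod_{r\le t}f(\ell_r)^{-1}$. For a test started at $a$, the level $z=UQ_{a-1}$ is uniform on $[Q_{a-1},Q_{a-1}/(1-\alpha)]$, with density $(1-\alpha)/(\alpha Q_{a-1})$. Ignoring the length limit, the test stops at time $t\ge a$ exactly when $z$ lies in
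$$E_{a,t}=\Big\{z\in\Big[Q_{a-1},\frac{Q_{a-1}}{1-\alpha}\Big]:\ Q_t\le z,\ \text{ and } z<Q_r\text{ for all }a\le r<t\Big\}.$$
It then pays $Q_{a-1}/Q_t$. Its expected payoff at time $t$ is therefore $(1-\alpha)|E_{a,t}|/(\alpha Q_t)$.

Fix $t$. If $z\in E_{a,t}$, then $a-1$ is the last index before $t$ at which $Q$ is at most $z$. The sets $E_{a,t}$ are thus disjoint as $a$ varies. They all lie in $[Q_t,Q_{t-1}/(1-\alpha)]$: for $a=t$ this is the definition, and for $a<t$ we have $z<Q_{t-1}$. This interval has length
$$Q_t\Big(\frac{f(\ell_t)}{1-\alpha}-1\Big)=\frac{\alpha Q_t}{1-\alpha}\cdot\frac{\ell_t}m.$$
So the expected payoffs at time $t$, summed over all starts, total at most $\ell_t/m$. Tests started in $[a_0,a_1]$ pay only at times in $[a_0,a_1+n-1]$. ∎

**Lemma 3 (Mean length).** *On independent Bernoulli$(y)$ losses, $\mathbb E\sigma=1/\alpha$.*

*Proof.* Let $r\ge1$. Since $L_1\ge1-\alpha$, the conditional probability of $\sigma>r$ given the losses is
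$$\frac{1-\alpha}\alpha\Big(\min_{1\le l\le r}L_l^{-1}-1\Big)_+=\frac{1-\alpha}\alpha\Big(\min_{1\le l\le r}L_l^{-1}-\min_{0\le l\le r}L_l^{-1}\Big).\tag{7}$$
Change the mean from $y$ to $m$, which multiplies the integrand by $L_r$, and reverse the order of the $r$ losses. With $d_r=\mathbb E_m\min_{0\le l\le r}L_l$, this gives
$$P_y(\sigma>r)=\frac{1-\alpha}{\alpha}(d_{r-1}-d_r).$$
Here $d_0=1$. Also $d_r\to0$, because $L_r\to0$ almost surely under mean $m$. Hence $\mathbb E\sigma=1+(1-\alpha)/\alpha$. ∎

## C The Adversarial Guarantee

Constants in this appendix are universal. During epoch $k$, every test index, and hence every test length, is at most $1+\sum_{l\le k}u_l\le Cu_k$.

**Lemma 4 (Wealth accounts for regret).** *Fix a deterministic array and an arm $i$. Stop the learner after $\varrho$ steps, where $\varrho$ is a bounded stopping time. Call a decision step active if its leader is not $i$. The expected regret against $i$ over all rounds of active steps is at most*
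$$1+C\sum_ku_k^3\,P(\varrho\ge2^k\text{ and epoch }k\text{ has a leader other than }i).$$

*Proof.* Consider an active step with first round $t$ and leader $j$. Let $p=\sum_{a\ne j}p_a$, and let $D$ be the change in $W_i$ before taking the maximum with $u$. Let $\varphi_t$ refer to the losses and current test parameters of arm $i$. Since $p_iw_i=b$,
$$\mathbb E[D\mid\text{past}]=(1-p)(b-\ell_{t,j})+m_i\varphi_t-b\le m_i\varphi_t-\ell_{t,j}+p.$$
Consequently,
$$\ell_{t,j}-\ell_{t,i}\le-\mathbb E[D\mid\text{past}]+(m_i\varphi_t-\ell_{t,i})+p.\tag{8}$$
The actual regret of the step equals the left side unless the step is a test, when it exceeds it by at most $Cu$. This adds at most $Cu^2$ per epoch. We now sum the three terms on the right.

Given the start of an epoch, the expected sum of $p$ is the expected number of tests, which is at most $u$.

For the middle term, cut the decision steps of the epoch after every test. There are at most $u+1$ pieces. Within a piece, the parameters are constant and the steps begin at consecutive rounds. Lemma 2 holds for every interval, so the sum over each piece is at most $Cu$ on every run.

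Finally, $W_i$ starts at $1$ and stays positive. Thus $-\sum D$ is at most $1$ plus the total amount added by raising $W_i$ to $u$. Nothing is added in an epoch without active steps. In any other epoch, at most $u$ is added at the start and after each test. A leader pull adds at most $1$, and only if $W_i<u+1$. At such a step $p_i\ge b/W_i\ge1/(u(u+1))$. The conditional expected number of these steps is therefore at most $u^2(u+1)$. Summing over epochs proves the lemma. ∎

*Proof of Theorem 2(a).* Only epochs with $2^k\le T$ begin by round $T$. If $\tau$ falls inside a test, completing that test changes the regret by at most $CT^{1/6}$.

By Lemma 4, active steps contribute at most $C\sum_k2^{k/2}\le C\sqrt T$. Decision steps with leader $i$ incur regret only during tests, at most $Cu_k^2$ per epoch. Outside the fallbacks there are at most $2u_k+2$ switches per epoch.

Condition on the history at the start of a fallback with horizon $H=2^k$. The remaining array is deterministic and the fallback ends at a stopping time. By (2), the plain fallback costs at most $4\sqrt{KH}+1$.

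For the batched fallback, put $h=\lceil(H/K)^{1/3}\rceil$ and round the stopping time up to the end of a batch. Regret and switching cost together are at most
$$h\big(4\sqrt{K\lceil H/h\rceil}+2\big)+s\lceil H/h\rceil\le C(1+s)K^{1/3}H^{2/3}$$
when $H\ge K$. When $H<K$, the trivial bound $(1+s)H$ suffices. Sum the geometric series over epochs. ∎

## D The Stochastic Constants

Fix an instance. For an arm $i\ge2$, the symbols $m,\alpha,g$ now denote the values in Theorem 2(b). Fix $\eta>0$ smaller than $g/2$ for every suboptimal arm. Constants may depend on the instance, $\omega$ and $\eta$.

Call epoch $k$ *good* if $k\ge k_0$, its leader is arm 1, and $|b-\mu|\le2^{-k/4}$. Let $\pi_k$ be the probability that it is not good. Call test index $n$ of arm $i$ *calibrated* if $n\ge n_0$ and the corresponding average satisfies $|\bar y_i-x|\le\eta'$. The constants $k_0,n_0,\eta'$ are chosen in Lemma 5.

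The first losses of successive tests are independent Bernoulli$(x)$ variables. Extend them by independent copies if there are only finitely many tests. Hoeffding's inequality gives
$$P(\text{index }n\text{ is not calibrated})\le Ce^{-cn}.\tag{9}$$

### D.1 One step estimates

**Lemma 5 (Drift).** *The constants can be chosen so that, at every decision step with leader other than $i$, the conditional expected increase of $\log W_i$ is at least*
$$p_i\cdot\begin{cases}g-\eta&\text{in a good epoch with calibrated index},\\-C\log(n_i+1)&\text{in any good epoch},\\-Cu_k&\text{in any epoch}.\end{cases}$$
*In the first case, a test of arm $i$ has expected length at most $1/\alpha+\eta$. In all cases, the conditional expected increase of $W_i$ is at most $2$.*

*Proof.* Let $(b,y_i)\to(\mu,x)$, so that $m_i\to m$. Under the true mean $x$, the increments of $\log L_r$ are uniformly bounded and their mean tends to $\mathrm{kl}(x,m)>0$. On a neighborhood of $(\mu,x)$, Hoeffding's inequality gives
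$$P(\sigma>r)\le P(L_r<1)\le e^{-cr}.$$
By (7), each $P(\sigma>r)$ is continuous in the parameters. Dominated convergence and Lemma 3 give $\mathbb E\sigma\to1/\alpha$. Wald's identity then gives
$$\log(m_i/b)+\mathbb E\log L_\sigma\to g.$$

A test with index $n$ multiplies $W_i$ by at least $(1+n(m_i/b)Z)/(n+1)$. The logarithm of this factor is always at least $-\log(n+1)$. When $\sigma\le n$, it is at least $\log\frac n{n+1}+\log(m_i/b)+\log L_\sigma$. Moreover $f(0)\le L_\sigma\le f(1)$, because $L_\sigma\ge1/U$ and $L_{\sigma-1}\le1$.

Choose $\eta'$ small and $k_0,n_0$ large. In the first case the clipping of $y_i$ is then inactive, the expected log factor is at least $g-\eta/2$, and the length bound holds.

For a leader pull, use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $W_i\ge u\ge4$ and $1/W_i\le p_i/b$. Its contribution to the expected increase of $\log W_i$ is at least
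$$-\frac{p_i}b\Big(|b-\mu_j|+\frac1u\Big).$$
This is at least $-\eta p_i/2$ in good epochs when $k_0$ is large, and at least $-2up_i$ always. The three drift bounds follow.

Since $W_i\ge u$ before the step, a leader pull increases $W_i$ by at most $1$. A test increases it by at most $w_i(m_i/b)f(1)=y_i/p_i$, and occurs with probability $p_i$. This proves the last claim. ∎

Let $X_i(T)$ count the calibrated tests of arm $i$ in good epochs during the first $T$ steps. After these steps, $\mathbb EW_i\le CT$. Sum the drift bounds, use Jensen's inequality, and bound the uncalibrated tests by (9). This gives
$$(g-\eta)\,\mathbb EX_i(T)\le\log T+C+C\sum_{k:\,2^k\le T}\pi_ku_k^2.\tag{10}$$
The calibrated tests in good epochs use at most $(1/\alpha+\eta)\mathbb EX_i(T)$ pulls in expectation. All uncalibrated tests together use at most $\sum_nCne^{-cn}\le C$.

### D.2 The fallback is rare

**Lemma 6.** *The probability that epoch $k$ is good and calls its fallback is at most $C2^{-k}$.*

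*Proof.* On this event, some arm $i$ has at least $u/K$ tests in the epoch. At least $u/(2K)$ of them have index at least $u/(2K)$. By (9), all indices of that size are calibrated except with probability $Ce^{-cu}$.

Consider the stretch of the good epoch that begins at its first decision step with $n_i\ge u/(2K)$. End the stretch when the index is uncalibrated or the decision steps end. From any stopping time in the stretch, the conditional expected increase of $W_i$ until its end is at most $2^{k+1}$. By Lemma 5 and Jensen's inequality, the conditional expected number of remaining tests of arm $i$ in the stretch is at most
$$\frac{\log(1+2^{k+1})}{g-\eta}\le C_1k.$$
Each further group of $\lceil2C_1k\rceil$ tests is thus completed with conditional probability at most $1/2$. The stretch contains $u/(2K)$ tests of arm $i$ with probability at most $Ce^{-cu/k}$. Since $u\ge2^{k/6}$, a union bound over arms proves the lemma. ∎

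### D.3 Completion of Theorem 2(b)

Let $Y_k$ be the expected number of suboptimal pulls before epoch $k$. A wrong leader requires suboptimal pulls in at least half of the earlier rounds, of which there are at least $2^k-1$. By Markov's inequality, its probability is at most $C2^{-k}Y_k$.

If arm 1 leads, it has at least $(2^k-1)/K$ observations. Hoeffding's inequality, summed over the possible sample sizes, bounds the probability that it leads with $|b-\mu|>2^{-k/4}$ by $C2^{-k}$. Hence
$$\pi_k\le C2^{-k}(1+Y_k).\tag{11}$$

Put $\Pi_k=\sum_{l\le k}\pi_l2^{2l/3}$. Through epoch $k$, the suboptimal pulls outside tests in good epochs are of three kinds.

- *Fallback pulls.* A fallback in epoch $l$ starts on fresh independent losses and has regret at most $C2^{2l/3}$. By Lemma 6, these pulls have expected number at most $C(1+\Pi_k)$.
- *Tests in epochs that are not good.* They use at most $C\sum_{l\le k}\pi_lu_l^2\le C\Pi_k$ pulls in expectation.
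- *Pulls of a wrong leader.* Apply Lemma 4 with comparator 1 and average over arrays. The expected regret of the active steps is at most $1+C\Pi_k$. Both $I_t$ and whether round $t$ belongs to an active step are determined before $\ell_t$ is seen. This regret is therefore at least the smallest gap times the expected number of suboptimal pulls in those steps.

Combining these bounds with (10) and (11),
$$Y_{k+1}\le C(k+1)+C\sum_{l\le k}2^{-l/3}(1+Y_l).$$
The weights $2^{-l/3}$ are summable, so the discrete Gronwall inequality gives $Y_k=O(k)$. By (11), $\Pi_k$ is bounded. The three kinds of pulls therefore have finite expected total, and the sum in (10) is bounded.

The first $T$ rounds lie within the first $T$ steps. Every visit to arm $i$ begins with a test in a good epoch or with a pull of one of the three kinds. Thus
$$\mathbb EV_i(T)\le\frac{\log T}{g-\eta}+C,\qquad\mathbb EN_i(T)\le\Big(\frac1\alpha+\eta\Big)\frac{\log T}{g-\eta}+C.$$
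The learner does not depend on $\eta$, so we may let $\eta\downarrow0$. ∎

## E The Region and the Switching Constant

*Proof of Corollary 2.* Necessity is Theorem 1(b). Suppose (4) holds. Taking $m=\mu$ gives $\mathsf N>0$, and letting $m\uparrow x$ gives $\mathsf V>0$.

As $m$ increases from $\mu$ to $x$, the value $\alpha$ in (1) decreases continuously from $\Delta/(1-\mu)$ to $0$. If $\mathsf V/\mathsf N\le\Delta/(1-\mu)$, choose $m$ with $\alpha=\mathsf V/\mathsf N$. Otherwise choose $m=\mu$. In both cases (4) at this $m$ reads $\mathsf N\alpha g\ge1$, and $\mathsf V\ge\alpha\mathsf N\ge1/g$. Apply Theorem 2 with $\omega(b,y)=b+(y-b)(m-\mu)/\Delta$. ∎

*Proof of Theorem 3.* For two arms, $2V_2(T)-2\le S_T\le2V_2(T)$. Hence
$$R_T+s\mathbb ES_T=\Delta\,\mathbb EN_2(T)+2s\,\mathbb EV_2(T)+O(1).$$
The three lower bounds follow from Theorem 1(a) with $q=e^{-2s\kappa/\Delta}$, from (b) with $m=m_s$, and from (c) with $N_2\ge V_2$.

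The left side of (5) minus its right side is strictly increasing in $m$. It is nonpositive at $\mu$ and positive at $x$. The root is therefore unique and continuous in $(\mu,x)$, and it defines a selection rule. For this rule, Theorem 2 and (5) give the matching upper bound
$$\frac{\Delta+2s\alpha}{\mathrm{kl}(x,m_s)+\alpha\log(m_s/\mu)}=\frac\Delta{\mathrm{kl}(x,m_s)}.$$

For the small gap limit, write $m_s=\mu+\theta\Delta$. Dividing (5) by $\Delta^2$ and expanding gives
$$(1-\mu)\theta=s(1-\theta)^2+O(\Delta),$$
uniformly in $\theta\in[0,1]$. Thus $\theta$ converges to the unique root in $[0,1)$ of the limiting equation, for which $1/(1-\theta)=(1+\zeta)/2$. Then $\Delta\Gamma_{\rm stop}\to2\mu(1-\mu)/(1-\theta)^2$, which is the first limit in (6).

Since $\kappa\sim\Delta^2/(2\mu(1-\mu))$, we have $\Delta\Gamma_{\rm fix}\to2\mu(1-\mu)+2s\mu$, which is the second. The ratio bound follows from $4(3+\zeta^2)-3(1+\zeta)^2=(\zeta-3)^2\ge0$. ∎
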